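\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ran}{\mathrm{ran}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{One mask for all state sequences: a short proof of the correlated random coding theorem for finite arbitrarily varying wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wiese, N\"otzel and Boche proved that the correlated random coding secrecy capacity of an arbitrarily varying wiretap channel with finite alphabets and finitely many states is given by one multi-letter formula, under both the mean and the maximal strong secrecy criterion. We give a short, self-contained proof of their theorem. The sender adds an explicit, privately generated mask to its codeword, and this makes every codebook secure for every state sequence. The proof therefore needs no doubly exponential concentration estimate, no union bound over state sequences and no selection of good codebooks. The converse repeats a given code with a single draw of the correlated randomness, so it needs no reduction of that randomness.
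\end{abstract}

\section{Introduction}

In an arbitrarily varying wiretap channel (AVWC), a sender and a receiver face two opponents. A jammer selects a channel state for each transmitted letter, and an eavesdropper observes a second channel output. Sender and receiver may choose their code by means of a shared random variable $G$, the correlated randomness, which is known to the eavesdropper and hidden from the jammer. The message has to be decodable and secret for every state sequence. The \emph{mean} secrecy criterion asks that the leaked information be small on average over $G$. The \emph{maximal} criterion asks this for every value of $G$.

For finite alphabets and a finite state set, Wiese, N\"otzel and Boche \cite[Theorem 6]{WNB} showed that the two criteria give the same capacity, and they expressed it by a multi-letter formula. Before that, the formula was known when there is a best channel to the eavesdropper \cite{BBS}. The purpose of this paper is a simpler proof of the full theorem of \cite{WNB}.

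The main obstacle is that a fixed encoder has to be secure for exponentially many state sequences. In \cite{WNB}, a codebook is drawn at random for an auxiliary channel model. Typical sets, two truncations of the output distribution and Chernoff bounds show that it fails for a given state sequence with doubly exponentially small probability, and a union bound follows. Goldfeld, Cuff and Permuter \cite{GCP} isolate such an estimate as a strong soft-covering lemma. They reduce the family of codes to polynomial size and then take a union bound over codes, messages and state sequences. A doubly exponential estimate in total variation can also be obtained from McDiarmid's inequality \cite{YC}. One then still needs the union bound, the selection of good codebooks and the passage to mutual information. The converse in \cite{WNB} meets a second obstacle, the conditioning on $G$. It is removed there with a theorem of Boche and Schaefer \cite{BS}, according to which a bounded amount of correlated randomness suffices.

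We avoid both obstacles with one observation: a random variable that is drawn once and used in $r$ blocks costs a vanishing rate as $r$ grows.

For achievability, the sender privately draws an affine function over a finite field. To each of the $r$ blocks of its codeword, it adds the value of this function at a fresh random point of a fixed set. The function is part of the stochastic encoder, so an \emph{expectation} bound over the function is a \emph{deterministic} bound for the encoder. This bound holds for all codewords and all state sequences, with no exceptional set. The receiver tries all values of the mask. Since the blocks share one function, there are few enough of them.

For the converse, we use a given code $r$ times with the same $G$ and insert the result into the multi-letter formula. Dropping the conditioning on $G$ costs at most $H(G)$, which disappears after division by $r$.

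The ingredients have a history. Reusing a hash seed over many blocks is the seed recycling of Bellare and Tessaro \cite{BT}, see also \cite{TV,WB}. There, the seed is sent to the receiver in a separate transmission. Hash-based codes for varying eavesdropper channels were given by Chou \cite{Chou}, assuming a best channel to the eavesdropper, and by H\"anggi, M\'endez Veiga and Wang \cite{HMW}, under symmetry conditions. Adding a random element of a small fixed set occurs in Wyner's coset coding \cite{Wyner} and in the encryption schemes of Dodis and Smith \cite{DS}. Our expectation bound is essentially Hayashi's \cite{Hayashi}, with a proof by Jensen's inequality as in \cite{HK}. The reliability argument uses the random permutation behind Ahlswede's robustification \cite{Ahlswede}, as does \cite{WNB}, together with a mixture decoder in the spirit of \cite{BBT} and Gallager's bounding technique \cite{Gallager}. Our contribution is the use of a recycled seed as an additive mask that secures every codebook, and the use of recycling in the converse. Apart from basic properties of information measures, Fano's inequality and Fekete's lemma, everything we use is proved below.

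\textit{Paper outline:} Section \ref{sect:notation} fixes the notation, and Section \ref{sect:avwc} states the theorem. The mask is the subject of Section \ref{sect:mask}. Achievability is proved in Section \ref{sect:ach} and the converse in Section \ref{sect:conv}. Section \ref{sect:disc} comments on the proof. The appendices prove three standard estimates.

\section{Notation and Basic Definitions}\label{sect:notation}

All alphabets are finite, and $\log$ has base $2$. We write $\mathcal P(\mathcal X)$ for the set of distributions on $\mathcal X$, $I(X\wedge Y)$ for mutual information and $D(\cdot\Vert\cdot)$ for relative entropy. The set of types (empirical distributions) of sequences in $\mathcal S^n$ is $\mathcal P_0^n(\mathcal S)$. It has at most
\[
  \kappa_n:=(n+1)^{|\mathcal S|}
\]
elements. For a permutation $\pi$ of $\{1,\ldots,n\}$, let $\pi(s^n):=(s_{\pi(1)},\ldots,s_{\pi(n)})$. Products of distributions or channels are written with $\otimes$, and powers with an exponent. The channel $K\circ T$ is $T$ followed by $K$.

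Let $K:\mathcal X\to\mathcal P(\mathcal Y)$ be a channel, $X$ a \emph{uniform} input, $Y$ the output and $\bar K$ the distribution of $Y$. With $0/0:=0$, define for real $t$
\[
  \rho_K(x,y):=\frac{K(y|x)}{\bar K(y)},\qquad
  I(K):=I(X\wedge Y)=\E\log\rho_K(X,Y),\qquad
  \varphi_t(K):=\E\bigl[\rho_K(X,Y)^t\bigr].
\]
Note that $\rho_K(X,Y)>0$ almost surely. Under products of channels, $I$ is additive and $\varphi_t$ is multiplicative. By the definition of $\bar K$,
\begin{equation}\label{eq:meanone}
  \E\,\rho_K(X,y)\leq1\qquad\text{for every fixed }y\in\mathcal Y.
\end{equation}

\section{Arbitrarily Varying Wiretap Channels}\label{sect:avwc}

The model is that of \cite{WNB}. An AVWC $(\mathfrak W,\mathfrak V)$ consists of channels $W_s:\mathcal A\to\mathcal P(\mathcal B)$ to the receiver and $V_s:\mathcal A\to\mathcal P(\mathcal C)$ to the eavesdropper, indexed by a finite state set $\mathcal S$. For $s^n\in\mathcal S^n$ and $q\in\mathcal P(\mathcal S)$, put
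\[
  W^n_{s^n}:=\bigotimes_{i=1}^nW_{s_i},\qquad
  V^n_{s^n}:=\bigotimes_{i=1}^nV_{s_i},\qquad
  W_q:=\sum_sq(s)W_s.
\]
Expanding the product gives
\begin{equation}\label{eq:mixture}
  W_q^n=\sum_{s^n}q^n(s^n)W^n_{s^n}.
\end{equation}

A \emph{correlated random $(n,J_n)$-code} is a random variable $G$ with finitely many values, together with a stochastic encoder $E^\gamma:\{1,\ldots,J_n\}\to\mathcal P(\mathcal A^n)$ and a decoder $\phi^\gamma:\mathcal B^n\to\{1,\ldots,J_n\}$ for every value $\gamma$. The message $M$ is uniform and independent of $G$. The channel input is drawn from $E^G(\cdot|M)$, and $Y_{s^n}$ and $Z_{s^n}$ are the resulting outputs of $W^n_{s^n}$ and $V^n_{s^n}$. The error and the two leakages of the code are
\begin{align*}
  e_n&:=\max_{s^n}\mathbb P[\phi^G(Y_{s^n})\neq M],\\
  \ell_n^{\mean}&:=\max_{s^n}I(M\wedge Z_{s^n}|G),\\
  \ell_n^{\max}&:=\max_{s^n}\max_{\gamma:P_G(\gamma)>0}I(M\wedge Z_{s^n}|G=\gamma).
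\end{align*}

\begin{defn}
The \emph{mean secrecy capacity} $C^{\mean}_{S,\ran}(\mathfrak W,\mathfrak V)$ is the supremum of $\liminf_n\frac1n\log J_n$ over all sequences of correlated random $(n,J_n)$-codes with $e_n\to0$ and $\ell_n^{\mean}\to0$. The \emph{maximal secrecy capacity} $C^{\max}_{S,\ran}(\mathfrak W,\mathfrak V)$ is defined with $\ell_n^{\max}$ in place of $\ell_n^{\mean}$.
\end{defn}

A \emph{$k$-letter input} is a pair $(P,T)$, where $P$ is a distribution on some finite set $\mathcal U$ and $T:\mathcal U\to\mathcal P(\mathcal A^k)$ is a channel. Let $\bar U$ have distribution $P$, and let $\bar Y_q^k$ and $\bar Z^k_{s^k}$ be the outputs of $W_q^k\circ T$ and $V^k_{s^k}\circ T$ for the input $\bar U$. Set
\begin{align*}
  \Delta_k(P,T)&:=\min_{q\in\mathcal P(\mathcal S)}I(\bar U\wedge\bar Y_q^k)-\max_{s^k\in\mathcal S^k}I(\bar U\wedge\bar Z^k_{s^k}),\\
  R_S^*(\mathfrak W,\mathfrak V)&:=\lim_{k\to\infty}\frac1k\sup_{(P,T)}\Delta_k(P,T).
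\end{align*}

\begin{thm}[Wiese, N\"otzel and Boche]\label{thm:capacity}
Every AVWC with finite alphabets and a finite state set satisfies
\[
  C^{\mean}_{S,\ran}(\mathfrak W,\mathfrak V)=C^{\max}_{S,\ran}(\mathfrak W,\mathfrak V)=R_S^*(\mathfrak W,\mathfrak V).
\]
\end{thm}

We omit the argument $(\mathfrak W,\mathfrak V)$ from now on.

\begin{rem}\label{rem:basic}
\begin{enumerate}
\item Since $\ell_n^{\mean}\leq\ell_n^{\max}$, we have $C^{\max}_{S,\ran}\leq C^{\mean}_{S,\ran}$. It remains to prove $R_S^*\leq C^{\max}_{S,\ran}$ and $C^{\mean}_{S,\ran}\leq R_S^*$.
\item The limit exists for the usual reason. Put $F_k:=\sup\Delta_k\in[0,k\log|\mathcal A|]$. For the product of a $k$-letter and an $l$-letter input, the mutual informations add. The maxima therefore add, and the minimum is at least the sum of the minima. So $F_{k+l}\geq F_k+F_l$, and Fekete's lemma says that $F_k/k$ then converges to its supremum:
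\begin{equation}\label{eq:sup}
  R_S^*=\sup_k\sup_{(P,T)}\frac1k\Delta_k(P,T).
\end{equation}
\end{enumerate}
\end{rem}

\section{The Mask}\label{sect:mask}

Let $\F$ be a finite field, $\mathcal L\subset\F$ a set of $L\geq1$ elements and $r$ a positive integer. Let $A,B$ be uniform on $\F$ and $\Lambda_1,\ldots,\Lambda_r$ uniform on $\mathcal L$, all independent. The \emph{mask} is the random vector
\begin{equation}\label{eq:mask}
  N:=(A\Lambda_1+B,\ldots,A\Lambda_r+B)\in\F^r.
\end{equation}
The set $\mathcal N$ of its possible values satisfies
\begin{equation}\label{eq:masksize}
  |\mathcal N|\leq|\F|^2L^r.
\end{equation}
To see that the mask hides whatever it is added to, we only need the following expectation bound, cf.\ \cite{Hayashi,HK}. Its proof, one application of Jensen's inequality, is in Appendix \ref{app:cover}.

\begin{lem}\label{lem:cover}
Let $X_1,\ldots,X_L$ be pairwise independent and uniform on the input alphabet of a channel $K$. For $0<t\leq1$,
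\[
  \E\,D\biggl(\frac1L\sum_{l=1}^LK(\cdot|X_l)\bigg\Vert\bar K\biggr)\leq\frac{2\varphi_t(K)}{tL^t}.
\]
\end{lem}

\begin{lem}\label{lem:mask}
Let $K_1,\ldots,K_r$ be any channels with input alphabet $\F$, and let $c_1,\ldots,c_J\in\F^r$ be any vectors. Let $M$ be a random variable on $\{1,\ldots,J\}$ independent of $N$, and let $Z$ be the output of $K_1\otimes\cdots\otimes K_r$ for the input $c_M+N$. For $0<t\leq1$,
\[
  I(M\wedge Z)\leq\frac{2}{tL^t}\sum_{i=1}^r\varphi_t(K_i).
\]
\end{lem}

\begin{IEEEproof}
Fix $j$ and write $c_j=(c_{j1},\ldots,c_{jr})$. Given $(A,B)$, the input $c_j+N$ produces $r$ independent outputs with distributions
\[
  P_i^{A,B}:=\frac1L\sum_{\lambda\in\mathcal L}K_i(\cdot|c_{ji}+A\lambda+B).
\]
Put $Q:=\bar K_1\otimes\cdots\otimes\bar K_r$. Relative entropy is convex, and it is additive on products, so
\[
  D(P_{Z|M=j}\Vert Q)\leq\E\,D\Bigl(\bigotimes_iP_i^{A,B}\Big\Vert Q\Bigr)=\sum_{i=1}^r\E\,D(P_i^{A,B}\Vert\bar K_i).
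\]
For $\lambda\neq\lambda'$, the map $(A,B)\mapsto(A\lambda+B,A\lambda'+B)$ is a bijection of $\F^2$. For each $i$, the points $c_{ji}+A\lambda+B$, $\lambda\in\mathcal L$, are thus uniform and pairwise independent, and Lemma \ref{lem:cover} bounds the $i$-th summand by $2\varphi_t(K_i)/(tL^t)$. The claim follows because
\[
  I(M\wedge Z)=\sum_jP_M(j)D(P_{Z|M=j}\Vert Q)-D(P_Z\Vert Q)
\]
and $D(P_Z\Vert Q)\geq0$.
\end{IEEEproof}

\section{Proof of the Achievability Part of Theorem \ref{thm:capacity}}\label{sect:ach}

\subsection{Reduction}

By \eqref{eq:sup}, we have to show $C^{\max}_{S,\ran}\geq\Delta_k(P,T)/k$ for every $k$-letter input. As in \cite[Section 6.2]{Gallager}, we may take $P$ uniform on a set $\mathcal U$ of size $2^w$, $w\geq1$. Indeed, the mutual informations in $\Delta_k$ are jointly continuous in $(P,q)$ on a compact set, so $\Delta_k$ is continuous in $P$. It is thus enough to treat those $P$ whose values are multiples of some $2^{-w}$. Such a $P$ is the distribution of $f(U')$ for a map $f$ and a variable $U'$ uniform on $2^w$ points. Replacing $\bar U$ by $U'$ and $T$ by $T(\cdot|f(\cdot))$ changes none of the mutual informations, since the outputs depend on $U'$ only through $f(U')$.

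Fix such an input and write
\[
  a:=\min_{q\in\mathcal P(\mathcal S)}I(W_q^k\circ T),\qquad
  b:=\max_{s^k\in\mathcal S^k}I(V^k_{s^k}\circ T).
\]
Then $\Delta_k(P,T)=a-b$. Rate zero is always achievable, so assume $a>b$.

\subsection{The rate $(a-b)/k$ is achievable}

Fix $0<\delta\leq1$ with $5\delta<a-b$, and define the constants
\[
  t:=\frac{\delta}{2|\mathcal U|+2},\qquad r:=\Bigl\lceil\frac{2w}{\delta}\Bigr\rceil.
\]
One moment estimate, proved in Appendix \ref{app:moment}, serves for both reliability and secrecy.

\begin{lem}\label{lem:moment}
If $K$ is a product of $h$ channels with input alphabet $\mathcal U$, then
\[
  \varphi_t(K)\leq2^{t(I(K)+h\delta)},\qquad\varphi_{-t}(K)\leq2^{-t(I(K)-h\delta)}.
\]
\end{lem}

Consider the blocklengths $n=kmr$, $m=1,2,\ldots$. Identify $\mathcal U^m$ with the field $\F$ of $2^{wm}$ elements by any bijection, so that $\mathcal U^{mr}=\F^r$. Set
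\[
  L:=\bigl\lceil2^{m(b+2\delta)}\bigr\rceil,\qquad J_n:=\bigl\lceil2^{mr(a-b-5\delta)}\bigr\rceil.
\]
As $b+2\delta<a\leq w$, there is a set $\mathcal L\subset\F$ of size $L$. Let $N$ be the mask \eqref{eq:mask}. Our choice of $r$ gives $|\F|^2\leq2^{mr\delta}$, so \eqref{eq:masksize} yields
\begin{equation}\label{eq:count}
  (J_n-1)|\mathcal N|\leq2^r\,2^{mr(a-2\delta)}.
\end{equation}
For $q\in\mathcal P(\mathcal S)$, abbreviate $\tilde W_q:=W_q^n\circ T^{mr}=(W_q^k\circ T)^{mr}$ and $\rho_q:=\rho_{\tilde W_q}$. The code is as follows.
\begin{itemize}
\item The \emph{correlated randomness} is $G=(C_1,\ldots,C_{J_n},\Pi)$. The $C_j$ are uniform on $\F^r$, $\Pi$ is a uniform permutation of $\{1,\ldots,n\}$, and all are independent.
\item To \emph{encode} $j$, the sender privately draws $N$ and passes $U:=C_j+N$ through $T^{mr}$. It transmits the $i$-th letter of the result at time $\Pi(i)$.
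\item To \emph{decode}, the receiver undoes the permutation, obtains a word $y\in\mathcal B^n$, and outputs the smallest $j$ that maximizes
\[
  \sigma_j(y):=\sum_{q\in\mathcal P_0^n(\mathcal S)}\;\sum_{\nu\in\mathcal N}\rho_q(C_j+\nu,y).
\]
\end{itemize}
Let $Y$ and $Z$ be the outputs of receiver and eavesdropper with the permutation undone. If $\Pi=\pi$ and the state sequence is $s^n$, they arise from $U$ through $W^n_{\pi(s^n)}\circ T^{mr}$ and $V^n_{\pi(s^n)}\circ T^{mr}$, respectively.

\subsubsection{Reliability}

The permutation enters through the following fact, which underlies robustification \cite{Ahlswede} and is proved in Appendix \ref{app:perm}.

\begin{lem}\label{lem:perm}
If $s^n$ has type $q$, then $\mathbb P[\Pi(s^n)=\tilde s^n]\leq\kappa_n\,q^n(\tilde s^n)$ for all $\tilde s^n\in\mathcal S^n$.
\end{lem}

Fix the message $j$ and a state sequence $s^n$, and let $q$ be its type. The word $U$ is uniform and independent of $\Pi$. Hence Lemma \ref{lem:perm} and \eqref{eq:mixture} give
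\begin{equation}\label{eq:dominate}
  P_{UY}(u,y)\leq\kappa_n\,|\F|^{-r}\,\tilde W_q(y|u).
\end{equation}
In particular, $\rho_q(U,Y)>0$ almost surely. As $\sigma_j(Y)\geq\rho_q(U,Y)$, an error requires
\[
  \sum_{j'\neq j}\sigma_{j'}(Y)\geq\rho_q(U,Y).
\]
For $j'\neq j$ and $\nu\in\mathcal N$, the word $C_{j'}+\nu$ is uniform and independent of $(U,Y)$. By \eqref{eq:meanone}, the left-hand side therefore has conditional mean at most $\kappa_n(J_n-1)|\mathcal N|$ given $(U,Y)$. Markov's inequality now yields
\begin{align}
  \mathbb P[\text{error}\,|\,M=j]
  &\leq\E\min\Bigl\{1,\frac{\kappa_n(J_n-1)|\mathcal N|}{\rho_q(U,Y)}\Bigr\}\notag\\
  &\stackrel{(i)}{\leq}\bigl(\kappa_n(J_n-1)|\mathcal N|\bigr)^t\,\kappa_n\,\varphi_{-t}(\tilde W_q)\notag\\
  &\stackrel{(ii)}{\leq}2^r\kappa_n^2\,2^{-t\delta mr}.\label{eq:error}
\end{align}
Step $(i)$ uses $\min\{1,x\}\leq x^t$ and \eqref{eq:dominate}. Step $(ii)$ uses \eqref{eq:count} and Lemma \ref{lem:moment} with $h=mr$ and $I(\tilde W_q)\geq mra$.

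\subsubsection{Secrecy}

Fix any value $\gamma=(c_1,\ldots,c_{J_n},\pi)$ of $G$ and any $s^n$. The channel $V^n_{\pi(s^n)}\circ T^{mr}$ is a product of $mr$ channels of the form $V^k_{\tilde s^k}\circ T$. Collecting them in consecutive groups of $m$, we write it as $K_1\otimes\cdots\otimes K_r$, where $K_i$ has input alphabet $\F$ and $I(K_i)\leq mb$. Its input is $c_M+N$, and its output $Z$ is a fixed reordering of $Z_{s^n}$. By Lemmas \ref{lem:mask} and \ref{lem:moment},
\begin{equation}\label{eq:leak}
  I(M\wedge Z_{s^n}|G=\gamma)\leq\frac{2r}{tL^t}\,2^{tm(b+\delta)}\leq\frac{2r}{t}\,2^{-t\delta m}.
\end{equation}

\subsubsection{Synthesis of reliability and secrecy}

The bounds \eqref{eq:error} and \eqref{eq:leak} do not depend on $j$, $s^n$ or $\gamma$. They tend to zero as $m\to\infty$, because $k,r,t,\delta$ are fixed and $\kappa_n$ is polynomial in $m$. For a general large $n$, take $m=\lfloor n/(kr)\rfloor$ and fill the remaining positions with a fixed letter. The receiver ignores these positions, and they tell the eavesdropper nothing. Thus $C^{\max}_{S,\ran}\geq(a-b-5\delta)/k$. Letting $\delta\to0$ completes the proof of $C^{\max}_{S,\ran}\geq R_S^*$.

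\section{The Converse}\label{sect:conv}

Take any correlated random $(n,J_n)$-code and any $q\in\mathcal P(\mathcal S)$. Let $Y_q$ be the receiver's output when the code is used over $W_q^n$. By \eqref{eq:mixture}, the error probability over this channel is at most $e_n$. Since $M$ and $G$ are independent, Fano's inequality gives
\[
  I(M\wedge Y_q|G)\geq(1-e_n)\log J_n-1.
\]

Now let $r$ be any positive integer. Draw $G$ \emph{once}, and use the selected encoder independently on each of $r$ independent uniform messages. With $\bar U:=(M_1,\ldots,M_r)$, this defines an $nr$-letter input $(P,T)$, where $P$ is uniform and
\[
  T(\cdot|j_1,\ldots,j_r)=\sum_\gamma P_G(\gamma)\bigotimes_{i=1}^rE^\gamma(\cdot|j_i).
\]
The variable $\bar U$ is independent of $G$, and the $r$ blocks are independent given $G$. So for all $q$ and all $s^{nr}$,
\begin{align*}
  I(\bar U\wedge\bar Y_q^{nr})&\geq I(\bar U\wedge\bar Y_q^{nr}|G)-H(G)=r\,I(M\wedge Y_q|G)-H(G),\\
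  I(\bar U\wedge\bar Z^{nr}_{s^{nr}})&\leq I(\bar U\wedge\bar Z^{nr}_{s^{nr}}|G)\leq r\,\ell_n^{\mean}.
\end{align*}
With \eqref{eq:sup}, we obtain
\[
  nR_S^*\geq\frac1r\Delta_{nr}(P,T)\geq(1-e_n)\log J_n-1-\ell_n^{\mean}-\frac{H(G)}{r}.
\]
The entropy $H(G)$ is finite. Keeping the code fixed and letting $r\to\infty$, we conclude that every code satisfies
\begin{equation}\label{eq:converse}
  (1-e_n)\log J_n\leq nR_S^*+1+\ell_n^{\mean}.
\end{equation}
Dividing by $n$ and letting $n\to\infty$ gives $C^{\mean}_{S,\ran}\leq R_S^*$. By Remark \ref{rem:basic}, Theorem \ref{thm:capacity} is proved.

\section{Discussion}\label{sect:disc}

In this proof, the two kinds of randomness have separate tasks. The correlated randomness defeats the jammer and plays no part in secrecy. The private mask defeats the eavesdropper and affects reliability only through its number of values. This explains why the maximal criterion costs no more rate than the mean criterion. It also explains why the number of state sequences never appears in \eqref{eq:leak}: that bound holds for every product of $mr$ channels on $\mathcal U$ with mutual informations at most $b$.

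The error \eqref{eq:error} is exponentially small in $n$ for every message, and the leakage \eqref{eq:leak} is exponentially small for every message distribution. On the other side, \eqref{eq:converse} needs only $e_n\to0$ and $\ell_n^{\mean}=o(n)$. So the same argument shows that the capacity is unchanged under semantic security and under weak secrecy. For earlier results on the semantic security of AVWCs, see \cite{GCP,BCCG}. We have not tried to optimize the exponents, the decoding complexity or the amount of correlated randomness, none of which is constrained in Theorem \ref{thm:capacity}.

\appendices

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

The expected relative entropy equals
\[
  \frac1L\sum_{l=1}^L\E\sum_yK(y|X_l)\log\biggl(\frac1L\sum_{l'=1}^L\rho_K(X_{l'},y)\biggr),
\]
where terms with $K(y|X_l)=0$ are omitted. In the $l$-th summand, condition on $X_l$. By pairwise independence and \eqref{eq:meanone}, each $\rho_K(X_{l'},y)$ with $l'\neq l$ has conditional mean at most $1$. Jensen's inequality thus bounds the whole expression by $\E\log(1+\rho_K(X,Y)/L)$, where $X$ is a uniform input of $K$ and $Y$ the output. Finally, $(1+x)^t\leq1+x^t$ for $x\geq0$, so $\log(1+x)\leq t^{-1}\log(1+x^t)\leq2x^t/t$. \hfill\IEEEQED

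\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}

Both bounds are multiplicative under products, so let $h=1$ and $\rho:=\rho_K(X,Y)$. Since $X$ is uniform, $\rho\leq|\mathcal U|$. Moreover, $\E\rho^{-1}\leq\sum_{x,y}\bar K(y)/|\mathcal U|=1$. Hence $\E e^{|\ln\rho|}\leq\E[\rho+\rho^{-1}]\leq|\mathcal U|+1$. For $|\tau|\leq1$ and real $x$, the exponential series gives $e^{\tau x}\leq1+\tau x+\tau^2e^{|x|}$. Put $x=\ln\rho$ and take expectations:
\[
  \varphi_\tau(K)\leq1+\tau I(K)\ln2+\tau^2(|\mathcal U|+1)\leq2^{\tau I(K)+2\tau^2(|\mathcal U|+1)}.
\]
The second step uses $1+z\leq e^z$ and $e<4$. For $\tau=\pm t$, the last exponent is $\pm tI(K)+t\delta$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:perm}}\label{app:perm}

The sequence $\Pi(s^n)$ is uniform on the set $\mathcal T_q$ of sequences of type $q$, and $q^n$ is constant on this set. So it suffices to show the textbook bound $q^n(\mathcal T_q)\geq1/\kappa_n$ \cite[Lemma 2.3]{CK}. Put $n_s:=nq(s)$. With $0^0:=1$, the type class with letter counts $(i_s)_{s\in\mathcal S}$ has $q^n$-probability
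\[
  \frac{n!}{n^n}\prod_s\frac{n_s^{i_s}}{i_s!}.
\]
Passing from $i-1$ to $i$ multiplies $n_s^{i-1}/(i-1)!$ by $n_s/i$, so each factor is largest at $i_s=n_s$. Thus $\mathcal T_q$ is a most probable one among at most $\kappa_n$ type classes. \hfill\IEEEQED

\end{document}
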